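# Exact Coverage with Cellwise Outliers: A Knockout Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Detect-then-impute conformal prediction repairs a contaminated test feature by masking its suspicious cells. A detector also flags some clean cells, so the mask depends on the test point. The finite sample guarantees of Peng et al. (2025) pay for this either by doubling the miscoverage level or by discarding every coordinate flagged anywhere in the calibration set. We show that neither payment is necessary. Our algorithm, `KDI-CP`, has exactly the coverage of split conformal prediction for every data distribution, outlier pattern, model and imputation rule, and uses a linear number of model evaluations. In a Gaussian linear model where clean cells are flagged with probability $\rho$, its excess length over the oracle is of order $\rho$, up to logarithms. This order is optimal among methods that discard flagged cells, whereas full masking and the minmax correction both lose at least order $\sqrt\rho$.

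## 1 Introduction

Prediction models are often trained on curated records and then applied to records with faulty entries. Conformal prediction (CP; Vovk et al., 2005) quantifies the uncertainty of any such model, but only when the test point is exchangeable with the calibration data. Let $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\le N:=n+1$, be i.i.d., where the first $n$ points form the calibration set. In place of the test feature $X_N$ we observe

$$
\tilde X_{N,j}=\begin{cases}X_{N,j},& j\notin\mathcal O^*,\\ Z_j,& j\in\mathcal O^*,\end{cases}
$$

where $\mathcal O^*\subseteq[d]$ is fixed and unknown, and $Z$ is independent of the data.

Peng et al. (2025) flag suspicious cells, impute them, and process the calibration set similarly. Two of their practical methods have distribution-free guarantees. `JDI-CP` compares the test point with each calibration point after masking the flags of both, and covers with probability at least $1-2\alpha$. `C-JDI` masks the flags of all $N$ points and covers with probability at least $1-\alpha$, but for large $n$ it may have no features left. They attribute the factor two to the Jackknife+ construction. We ask: *can coverage be exactly nominal for every $\mathcal O^*$ at once, while the interval stays close to the one we would use if $\mathcal O^*$ were known?*

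Our answer starts from the counting argument behind CP. If a symmetric rule gives tickets to exactly $k$ of the $N$ points, the test point receives one with probability $k/N$. Only the test point's outcome needs to be computable. We therefore distribute tickets under the full mask, and let successively smaller groups of borderline points redistribute their tickets under their own, smaller masks.

The paper makes three contributions: (1) we show that `JDI-CP` can approach coverage $1-2\alpha$ with only two features, and that the proxy method `PDI-CP` can have vanishing coverage; (2) we construct *knockout detection-imputation* CP (`KDI-CP`) and prove that its coverage equals $\lceil(1-\alpha)N\rceil/N$ under the assumptions of `JDI-CP`; (3) we bound its expected length under a stability condition, with a lower bound that matches up to logarithms in a Gaussian model.

## 2 Related work

**Cellwise outliers.** The cellwise model goes back to Alqallaf et al. (2009), and Hubert et al. (2026) survey the area. The closest work is Peng et al. (2025), from which we take the setting, the assumptions on detection, and the device of masking a union of flags.

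**Jackknife+ and its corrections.** Barber et al. (2021) proved the $1-2\alpha$ bound and its sharpness for leave-one-out regression. They recovered $1-\alpha$ by a conservative minmax interval, and approximately so under stability. A random threshold also restores the lower bound $1-\alpha$ (arXiv:2612.13491). Our guarantee is an equality, and this is what cancels the first-order term in the length.

**Predictive inference with missing data.** Zaffran et al. (2023, 2024) introduced pairwise union masks and proved $1-2\alpha$ coverage for them. Their $1-\alpha$ method calibrates on points whose pattern is contained in the test pattern, and such points may be rare. Fan et al. (2026) and Moayedikia (2026) study coverage that adapts to the observed mask. In our problem the test mask mixes an unknown fixed set with flags that depend on the hidden values.

**Selection algorithms.** Narrowing a window around a target rank is the idea of Floyd and Rivest (1975). Controlling rank errors through repeated random halving is familiar from quantile sketches (Karnin et al., 2016). We use both to reduce the size of a mask.

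## 3 Problem setup and existing methods

### 3.1 Detection, imputation and group masks

We condition on the training set, so the model $\hat\mu$, detector $\mathbf D$ and imputer $\mathbf I$ are fixed. The detector returns a set $\mathbf D(x)\subseteq[d]$. The imputer $\mathbf I(x,M)$ fills the cells in $M$ using only the cells outside $M$. Write $\hat{\mathcal O}_i=\mathbf D(X_i)$ and $\tilde{\mathcal O}_N=\mathbf D(\tilde X_N)$. The following two assumptions of Peng et al. are in force throughout.

**Assumption 3.1 (Sure detection).** $\mathcal O^*\subseteq\tilde{\mathcal O}_N$ almost surely.

**Assumption 3.2 (Isolated detection).** Whether $j\in\mathbf D(x)$ is determined by $x_j$.

Together they give $\tilde{\mathcal O}_N=\mathcal O^*\cup\hat{\mathcal O}_N$. For a group $G\subseteq[N]$ and $i\in G$, define

$$
M_G=\mathcal O^*\cup\bigcup_{j\in G}\hat{\mathcal O}_j,\qquad R_i^G=|Y_i-\hat\mu(\mathbf I(X_i,M_G))|.
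$$

In general $M_G$ is unknown. When $N\in G$, however,

$$
M_G=\tilde{\mathcal O}_N\cup\bigcup_{j\in G\setminus\{N\}}\hat{\mathcal O}_j,\qquad \mathbf I(X_N,M_G)=\mathbf I(\tilde X_N,M_G).\tag{1}
$$

Let $k_0=\lceil(1-\alpha)N\rceil$. Put $\check R_i=R_i^{\{i,N\}}$ and $\check\mu_i=\hat\mu(\mathbf I(\tilde X_N,M_{\{i,N\}}))$, and let $\check q$ be the $k_0$-th smallest $\check R_i$. We compare with four intervals.

- `PDI-CP` is $\hat\mu(\mathbf I(\tilde X_N,\tilde{\mathcal O}_N))\pm\check q$.
- `JDI-CP` runs from the lower $\alpha$-quantile of the $\check\mu_i-\check R_i$ to the $k_0$-th smallest of the $\check\mu_i+\check R_i$.
- `C-JDI` is the split conformal interval for the residuals $R_i^{[N]}$.
- `JDI-minmax`, the analogue of the correction of Barber et al., is $[\min_i\check\mu_i-\check q,\ \max_i\check\mu_i+\check q]$.

### 3.2 The coverage losses are real

**Proposition 3.3.** *Let $\alpha\le1/2$. There are examples with $\mathcal O^*=\emptyset$ and imputation by population means in which, as $n\to\infty$:*

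1. *$d=2$ and the coverage of `JDI-CP` is at most $1-2\beta+o(1)$, for any prescribed $\beta<\alpha$;*
2. *$d$ is any integer above $1/\alpha$, $\hat\mu$ is linear and predicts $Y$ without error, and the coverage of `PDI-CP` tends to $0$.*

Thus a sharper analysis of these two algorithms cannot give $1-\alpha$. The proof is in Appendix A.1.

## 4 Knockout detection-imputation

### 4.1 The oracle knockout

We first describe a procedure that knows $\mathcal O^*$ and $Y_N$. Assume $\min(k_0,N-k_0)\ge2$. Let $h_0=4^L$ be the largest power of four not exceeding $\min(k_0,N-k_0)/2$, and set

$$
h_\ell=4^{L-\ell},\qquad a_0=k_0-h_0,\qquad a_\ell=h_\ell\quad(1\le\ell\le L).
$$

Each point receives independent uniform keys: one for breaking ties and one for each round. Initially there is one group, $[N]$, holding $k_0$ tickets. In round $\ell=0,\dots,L$, every current group $G$ does the following.

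1. It ranks its members by increasing $R_i^G$ and gives its tickets to the lowest ranks, one each.
2. The members with ranks in $(a_\ell,a_\ell+2h_\ell]$ form its *window*. All other members leave, keeping whatever they hold.
3. The window splits into two halves of size $h_\ell$, according to this round's keys. Each half pools its tickets and becomes a new group.

The final groups are singletons. A point is *covered* if it ends with a ticket.

The first window is centered at rank $k_0$, and each later window is the middle half of its group. The intuition for this schedule is that quartering a group roughly halves the noise caused by its mask. The range of residuals in the window also halves, so the noise stays small relative to the window.

### 4.2 Following the test point

By (1), we can follow the groups containing the test point without knowing $\mathcal O^*$. Moreover, as long as the test point is in a window, the other members of that window do not depend on its residual. A single chain of groups therefore serves all candidate labels.

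> **Algorithm 1: `KDI-CP`**
>
> **Input:** calibration set, $\tilde X_N$, $\hat\mu$, $\mathbf D$, $\mathbf I$, level $\alpha$.
>
> 1. Draw the keys and set $G_0=[N]$.
> 2. For $\ell=0,\dots,L$:
>    - Using (1), compute $\hat\mu_\ell=\hat\mu(\mathbf I(\tilde X_N,M_{G_\ell}))$ and sort $G_\ell\setminus\{N\}$ by $R_i^{G_\ell}$.
>    - Let $W_\ell$ consist of $N$ and the points in positions $a_\ell+1,\dots,a_\ell+2h_\ell-1$.
>    - Split $W_\ell$ by the keys, and let $G_{\ell+1}$ be the half containing $N$.
> 3. To decide a candidate $y$, set $k=k_0$. For $\ell=0,\dots,L$:
>    - Rank $G_\ell$, giving the test point the residual $|y-\hat\mu_\ell|$.
>    - If its rank is outside $(a_\ell,a_\ell+2h_\ell]$, stop, and accept $y$ exactly when that rank is at most $k$.
>    - Otherwise replace $k$ by the number of members of $G_{\ell+1}$ whose rank in $G_\ell$ is at most $k$.
>
>    If the loop finishes, accept $y$ exactly when $k=1$.
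>
> **Output:** the set $\hat C^{\rm KDI}$ of accepted labels.

The decision changes only at the points $\hat\mu_\ell\pm R_i^{G_\ell}$, so no grid over $y$ is needed.

**Theorem 4.1.** *For every data distribution, every $\mathcal O^*$ and $Z$, and every $\hat\mu$ and $\mathbf I$, Assumptions 3.1 and 3.2 imply*

$$
\mathbb P\{Y_N\in\hat C^{\rm KDI}\}=\frac{\lceil(1-\alpha)N\rceil}{N}.
$$

*The algorithm uses at most $\log_4N$ masks and $4N/3$ evaluations of $\hat\mu$. Its output is a bounded finite union of intervals, and is a single interval whenever it contains $[\min_\ell\hat\mu_\ell,\max_\ell\hat\mu_\ell]$.*

The proof is in Appendix A.2. For comparison, `JDI-CP` uses $2n$ evaluations. If no cell outside $\mathcal O^*$ is flagged, tickets never change hands. The output is then, up to its endpoints, the oracle `Baseline` of Peng et al., which masks $\mathcal O^*$ alone.

The coverage proof needs only that the scores are symmetric in the data and computable for groups containing the test point. It therefore applies in two other settings.

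- **Missing values.** Take $\hat{\mathcal O}_i$ to be the missing pattern of point $i$. For i.i.d. data this gives exact marginal coverage under any missingness mechanism. If patterns are independent of $(X,Y)$, let the test pattern play the role of $\mathcal O^*$ and borrow $\hat{\mathcal O}_N$ from a spare labeled point. Coverage is then exact conditionally on each test pattern.
- **Refitting.** For clean data, let $R_i^G$ be the residual of a symmetric algorithm fitted on the training set and all points outside $G$. This gives an exact alternative to Jackknife+ with at most $\log_4N$ fits. We do not study its length here.

## 5 Length analysis

### 5.1 Comparison with the oracle

Let $m_i=\hat\mu(\mathbf I(X_i,\mathcal O^*))$ and $\varepsilon_i=Y_i-m_i$. Let $F$ be the distribution function of $|\varepsilon_i|$, and let $q=F^{-1}(1-\alpha)$. With unlimited calibration data, `Baseline` is $m_N\pm q$. Our benchmark is its length $2q$.

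**Assumption 5.1 (Residuals).** Given the cells of $X_i$ outside $\mathcal O^*$, the residual $\varepsilon_i$ has a density $f(\cdot\mid X_i)$ that is bounded by $K$ and is $K$-Lipschitz. Also $\mathbb E\varepsilon_i^2\le K$ and $\lambda:=F'(q)/2>0$.

**Assumption 5.2 (Mask stability).** There are weights $v_j\ge0$, with $v(A)=\sum_{j\in A}v_j$, and a number $\theta>0$ such that $\mathbb E\exp\{v(\hat{\mathcal O}_i)/\theta\}\le2$ and

$$
\mathbb P\left\{|\hat\mu(\mathbf I(X_i,\mathcal O^*\cup A))-m_i|>s\ \middle|\ \hat{\mathcal O}_i=S\right\}\le2e^{-s^2/(2v(A))}
$$

for all $s>0$ and all $S\subseteq A\subseteq[d]$ with $\mathbb P\{\hat{\mathcal O}_i=S\}>0$.

Here $\theta$ measures the prediction variance lost to the false flags of one point. Independence of the features is not required. For example, if masking $A$ moves the prediction by at most $\min(B,\sum_{j\in A}b_j)$, the displayed bound holds with $v_j=Bb_j$.

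Finally, put

$$
\gamma=\mathbb E|f(q\mid X_i)-\lambda|+\mathbb E|f(-q\mid X_i)-\lambda|.
$$

This vanishes when $\varepsilon_i$ is symmetric and independent of the cells outside $\mathcal O^*$.

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, there are constants $c,C>0$ depending only on $\alpha,K,\lambda$ with the following property. If $N\ge C$ and $N\theta\log^2N\le c$, then*

$$
\left|\,\mathbb E|\hat C^{\rm KDI}|-2q\,\right|\le C\left(\frac{\log^2N}{N}+\frac{\gamma\log N}{\sqrt N}\right),
$$

*and $\hat C^{\rm KDI}$ is an interval with probability at least $1-N^{-4}$.*

The proof is in Appendix A.3. The full mask may destroy variance of order $N\theta$, yet no such term appears in the bound. If the calibration set is too large for the condition, we use a subsample. Its size may be chosen from the training data without affecting Theorem 4.1.

### 5.2 Optimality in a Gaussian linear model

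Consider the following dense version of Setting A of Peng et al.:

$$
X\sim N(0,I_d),\qquad \hat\mu(x)=d^{-1/2}\sum_jx_j,\qquad Y=\hat\mu(X)+\zeta,
$$

where $\zeta\sim N(0,1)$ is independent of $X$. A cell is flagged when $|x_j|>\tau$ and is imputed by $0$. Let $\rho=\mathbb P\{|X_{ij}|>\tau\}$, so that $\tau^2\le2\log(1/\rho)$. We assume $|\mathcal O^*|\le d/2$ and $\rho d\ge1$, so false flags are common in a row even when they are rare in a cell.

**Theorem 5.4.** *There are $c,C>0$ depending only on $\alpha$ such that the following hold in this model for $\rho\le c$.*

1. *With a suitable calibration size $n\le1/\rho$,*
$$\mathbb E|\hat C^{\rm KDI}|-2q\le C\rho\tau^2\log^4(1/\rho).$$
2. *Suppose a prediction set $\hat C$ has coverage at least $1-\alpha$ and uses the test feature only through $\tilde{\mathcal O}_N$ and the unflagged cells. Even if it knows $\mathcal O^*$ and the data distribution,*
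$$\mathbb E|\hat C|-2q\ge c\rho\tau^2.$$
3. *For every calibration size $n\ge2$, both `C-JDI` and `JDI-minmax` satisfy*
$$\mathbb E|\hat C|-2q\ge c\sqrt\rho.$$

The proof is in Appendix A.4. Part 3 shows that subsampling alone does not rescue `C-JDI`: a small group estimates the quantile poorly, and a large group masks too much. The knockout uses the large group to locate the quantile and the small groups to decide borderline points.

## 6 Conclusion

Under the assumptions of `JDI-CP`, exact coverage is available for every outlier pattern at linear cost. In the Gaussian model its price in length is, up to logarithms, the unavoidable price of the test point's own false flags. Our results are theoretical, and we have neither optimized the constants nor run experiments. The logarithmic gap in Theorem 5.4 and exact coverage for non-isolated detectors remain open.

## A Technical Proofs

### A.1 Proof of Proposition 3.3

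**Part 1.** Let $U$ be uniform on $(0,1)$. Let $(X,Y)$ equal

$$
((U,-\tfrac12),U),\qquad((-\tfrac12,U),U),\qquad((0,0),0)
$$

with probabilities $\beta,\beta,1-2\beta$, and call these types 1, 2 and 0. Both features have mean zero. Flag negative cells. Set $\hat\mu(x)=2(x_1+x_2)-1$ if $x_1+x_2>0$, and $\hat\mu(x)=0$ otherwise.

Suppose the test point has type 1 with $U=u$. The signed residuals under the pairwise mask are as follows.

| Type of point $i$ | Mask | Test residual | Residual of $i$ |
|---|---|---|---|
| 1 | $\{2\}$ | $1-u$ | $1-U_i$ |
| 2 | $\{1,2\}$ | $u$ | $U_i$ |
| 0 | $\{2\}$ | $1-u$ | $0$ |

Given the test point, the events $\{Y_N>\check\mu_i+\check R_i\}$ are therefore independent, each with probability

$$1-\beta u-\beta(1-u)=1-\beta>1-\alpha.$$

With probability tending to one, at least $k_0$ of them occur, and then $Y_N$ lies above the interval. Type 2 is symmetric.

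**Part 2.** Let $X$ be a uniformly chosen standard basis vector, $Y=1$ and $\hat\mu(x)=\sum_jx_j$. Flag cells above $1/2$ and impute $1/d$. The test residual of `PDI-CP` is $1-1/d$, while $\check R_i=1-2/d$ unless $X_i=X_N$. Since $1/d<\alpha$, we have $\check q=1-2/d$ with probability tending to one. ∎

### A.2 Proof of Theorem 4.1

**Coverage.** No step of the oracle knockout creates or destroys a ticket, and no point holds two. Hence exactly $k_0$ points are covered. Permuting the points together with their keys permutes the covered set in the same way. The points with their keys are i.i.d., so each is covered with probability $k_0/N$.

Suppose the test point belongs to the oracle group $G_\ell$ and its rank lies in $(a_\ell,a_\ell+2h_\ell]$. Among the other members, those in positions at most $a_\ell$ precede it, and those in positions at least $a_\ell+2h_\ell$ follow it. The oracle window is therefore the set $W_\ell$ of Algorithm 1. By (1) and induction on $\ell$, the algorithm at $y=Y_N$ reproduces the oracle's groups and ticket counts until the test point leaves. So it accepts $Y_N$ exactly when the test point is covered.

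**Cost.** Since $h_0\le N/4$, we have $L+1\le\log_4N$ and $|G_\ell|\le N4^{-\ell}$. Round $\ell$ uses $|G_\ell|$ evaluations.

**Shape.** There are finitely many breakpoints. Rank $N$ in round $0$ is rejected because $k_0+h_0<N$, so the output is bounded.

Regard the decision from round $\ell$ onward as a function of the ticket count $k$ and the test residuals $r_\ell,\dots,r_L$. It equals $0$ when $k=0$ and equals $1$ when $k=|G_\ell|$. We claim that it is nondecreasing in $k$ and nonincreasing in each residual, and argue by backward induction.

Inside the window, the next ticket count is nondecreasing in $k$. It is nonincreasing in $r_\ell$, because raising the test point's rank can only transfer a ticket from it to another point. Outside the window, the decision is $\mathbb 1\{\text{rank}\le k\}$. It remains to check monotonicity in $r_\ell$ across the edges of the window. If $a_\ell<k<a_\ell+2h_\ell$, the decision is $1$ below the window and $0$ above it. For every other $k$, the window holds no tickets or is full of them, so the decision is $\mathbb 1\{\text{rank}\le k\}$ at every rank. This proves the claim.

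Acceptance is thus monotone in $y$ on each side of $[\min_\ell\hat\mu_\ell,\max_\ell\hat\mu_\ell]$, which gives the last assertion. ∎

### A.3 Proof of Theorem 5.3

Throughout, $N$ is large and $c$ is small in terms of $\alpha,K,\lambda$. Set

$$
p=\frac{k_0}N,\qquad \delta=\frac{8\log N}{\sqrt N},\qquad s=10\sqrt{N\theta}\,\log N,\qquad w_\ell=\frac{2^\ell h_\ell}{N}=2^{-\ell}w_0.
$$

Then $\min(\alpha,1-\alpha)/10\le w_0\le\min(p,1-p)/2$. The function $F$ is $2K$-Lipschitz, and we choose $c$ so that $2Ks\le w_0/20$. Write $\chi(t)=\mathbb 1\{m_N+t\in\hat C^{\rm KDI}\}$ and $\chi_0(t)=\mathbb 1\{|t|\le q\}$.

**Lemma A.1.** *If $|F(|t|)-(1-\alpha)|>25\delta$, then $\mathbb P\{\chi(t)\ne\chi_0(t)\}\le N^{-4}$.*

*Proof.* Run the oracle knockout with $Y_N$ replaced by $m_N+t$. The test point is then covered exactly when $\chi(t)=1$. Put $U_i=F(|\varepsilon_i|)$ for $i\le n$, and $U_N=F(|t|)$. We first establish three bounds, each failing with probability at most $N^{-5}$.

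*Step 1: the initial sample.* The variables $U_1,\dots,U_n$ are i.i.d. uniform. The Dvoretzky–Kiefer–Wolfowitz inequality gives

$$
\sup_{u\in[0,1]}\left|N^{-1}\#\{i\le N:U_i\le u\}-u\right|\le\delta/2.\tag{2}
$$

*Step 2: the masks.* For each $i$, define a chain $G_\ell(i)$ by step 2 of Algorithm 1, with $i$ in the role of $N$ and the oracle masks $M_G$. As in Appendix A.2, this is the group of $i$ in round $\ell$ whenever $i$ has not yet left.

The chain depends on point $i$ only through $\hat{\mathcal O}_i$ and its keys. We may therefore condition on $\hat{\mathcal O}_i$, all keys and all other points, and apply Assumption 5.2 with $A=\bigcup_{j\in G_\ell(i)}\hat{\mathcal O}_j$.

Except with probability $2N^{-6}$, every $v(\hat{\mathcal O}_j)$ is at most $7\theta\log N$, and then $v(A)\le7N4^{-\ell}\theta\log N$. This event is determined by the conditioning. On it, the bound

$$
|\hat\mu(\mathbf I(X_i,M_{G_\ell(i)}))-m_i|\le s2^{-\ell}\tag{3}
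$$

fails with conditional probability at most $2N^{-7}$. A union bound gives (3) for all $i$ and $\ell$. In particular, every member of a round-$\ell$ group $G$ satisfies

$$
|F(R_i^G)-U_i|\le w_\ell/20.\tag{4}
$$

*Step 3: the splits.* Condition on the data and the tie-breaking keys. Fix a branch, meaning a choice in each round of the half with the smaller or the larger keys. Denote its groups, windows and ticket counts by $G_\ell,W_\ell,k_\ell$. Define

$$
\eta_j(u)=\#\{i\in G_{j+1}:U_i\le u\}-\tfrac12\#\{i\in W_j:U_i\le u\}.
$$

Define $\eta_j^\circ$ in the same way, counting the ticket holders of round $j$.

Given the past, $G_{j+1}$ is a uniform $h_j$-subset of $W_j$. Hoeffding's (1963) bound for sampling without replacement gives $\mathbb E[e^{x\eta_j}\mid\text{past}]\le e^{x^2h_j/8}$ for either kind of increment. So $\sum_{j<\ell}2^{j+1}\eta_j$ is sub-Gaussian with variance proxy $\ell h_0\le N\log N$. Its absolute value exceeds $N\delta/2$ with probability at most $2N^{-8}$.

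There are at most $N$ groups in the whole knockout, and at most $N+1$ distinct sets $\{i:U_i\le u\}$. Hence, for all branches, all $\ell$ and all $u$,

$$
\Big|\sum_{j<\ell}2^{j+1}\eta_j(u)\Big|\le\frac{N\delta}2,\qquad
\Big|\sum_{j<\ell}2^{j+1}\eta_j^\circ\Big|\le\frac{N\delta}2.\tag{5}
$$

*Step 4: induction along a branch.* Assume (2)–(5). Let $\ell^*$ be the largest index with $w_{\ell^*}\ge10\delta$. Since $w_L\le N^{-1/2}$, we have $\ell^*<L$ and $w_{\ell^*}<20\delta$. We claim that in each round $\ell\le\ell^*$:

- (a) members below the window hold tickets and have $U_i\le p-0.8w_\ell$;
- (b) members above the window hold none and have $U_i>p+0.8w_\ell$;
- (c) members of the window have $|U_i-p|\le1.2w_\ell$.

Measure counts from the center of the window by setting

$$
D_\ell(u)=\#\{i\in G_\ell:U_i\le u\}-(a_\ell+h_\ell),\qquad o_\ell=k_\ell-(a_\ell+h_\ell).
$$

Note that $o_0=0$. Suppose the claim holds in all rounds $j<\ell$, and let $|u-p|\le1.5w_\ell$. Then $u\in[0,1]$, and $|u-p|\le0.75w_j$ for each $j<\ell$.

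By (a) and (b), the window $W_j$ contains exactly $h_j+D_j(u)$ points with $U_i\le u$, and exactly $h_j+o_j$ tickets. Since $a_{j+1}+h_{j+1}=h_j/2$, it follows that

$$
D_{j+1}(u)=\tfrac12D_j(u)+\eta_j(u),\qquad o_{j+1}=\tfrac12o_j+\eta_j^\circ.
$$

Iterating and using (2) and (5), we obtain

$$
\left|\frac{2^\ell D_\ell(u)}N-(u-p)\right|\le\delta\le\frac{w_\ell}{10},\qquad \frac{2^\ell|o_\ell|}N\le\delta\le w_\ell.
$$

The second bound says $|o_\ell|\le h_\ell$, which proves the assertions about tickets. The first bound gives the following counts.

| $u$ | $\#\{i\in G_\ell:U_i\le u\}$ |
|---|---|
| $p-1.1w_\ell$ | at most $a_\ell$ |
| $p-0.9w_\ell$ | at least $a_\ell$ |
| $p+0.9w_\ell$ | at most $a_\ell+2h_\ell$ |
| $p+1.1w_\ell$ | at least $a_\ell+2h_\ell$ |

By (4), the member of rank $r$ under $R^{G_\ell}$ has $U_i$ within $w_\ell/10$ of the $r$-th smallest $U$-value in $G_\ell$. Together with the table, this proves (a)–(c).

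Consequently, any point with $|U_i-p|>24\delta$ leaves by round $\ell^*$, and it holds a ticket exactly when $U_i<p$. Since $|p-(1-\alpha)|\le1/N\le\delta$, this applies to the test point and proves the lemma. ∎

**The length bound.** Both $\hat C^{\rm KDI}$ and $m_N$ depend on the test point only through its cells outside $\mathcal O^*$. Theorem 4.1 therefore gives

$$
\mathbb E\int(\chi-\chi_0)(t)\,f(t\mid X_N)\,dt=p-(1-\alpha).
$$

It follows that

$$
\lambda\left|\,\mathbb E|\hat C^{\rm KDI}|-2q\,\right|\le\frac1N+\mathbb E\int|\chi-\chi_0|(t)\,|\lambda-f(t\mid X_N)|\,dt.\tag{6}
$$

Since $F'(q)=2\lambda$ and $F'$ is Lipschitz, Lemma A.1 applies to every $t$ outside two bands of width $C\delta$ around $\pm q$. By Assumption 5.1, these bands contribute at most $C\delta(\gamma+\delta)$ to (6). The remaining values with $|t|\le N^2$ contribute at most $2KN^{-2}$.

For larger $|t|$, put $\Delta_i=\hat\mu(\mathbf I(X_i,M_{[N]}))-m_i$. An accepted label cannot rank last in round $0$, so $\chi(t)=1$ implies

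$$|t|\le T:=\max_{i\le n}|\varepsilon_i|+2\max_{i\le N}|\Delta_i|.$$

Assumption 5.2 gives $\mathbb E\Delta_i^2\le4\sum_j\mathbb Ev(\hat{\mathcal O}_j)\le4N\theta$. Thus $\mathbb ET^2\le CN$ and $\mathbb E\chi(t)\le CN/t^2$. The region $|t|>N^2$ therefore contributes at most $C/N$, which proves the length bound.

**The interval property.** Take $t=0$ and assume (2) and (3), which hold together with probability at least $1-N^{-4}$. Every $\hat\mu_\ell$ is within $s$ of $m_N$. A label $y$ in their convex hull thus has round-$0$ residual at most $2s$.

A calibration point ranked before this label has $|\varepsilon_i|\le3s$, and hence $U_i\le3w_0/20$. By (2), there are fewer than $Nw_0=h_0\le a_0$ such points. So $y$ is accepted in round $0$, and Theorem 4.1 shows that the output is an interval. ∎

### A.4 Proof of Theorem 5.4

In this model $\varepsilon_i\sim N(0,\sigma^2)$ with $\sigma^2=1+|\mathcal O^*|/d\in[1,3/2]$, independently of the cells outside $\mathcal O^*$. Let $f$ denote its density. Assumption 5.1 holds with $\lambda=f(q)$ and $\gamma=0$. All constants below are uniform in $\sigma$ by scaling, and we may assume $\tau\ge1$.

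**Part 1.** Given $\hat{\mathcal O}_i$, the cells of $X_i$ are independent and symmetric. Unflagged cells are bounded by $\tau$. Flagged cells satisfy

$$\mathbb P\{|X_{ij}|>\tau+x\mid|X_{ij}|>\tau\}\le e^{-x^2/2}.$$

Each cell is therefore conditionally sub-Gaussian with variance proxy $C_0\tau^2$, for an absolute constant $C_0$. Also, since $\rho d\ge1$,

$$
\mathbb E\exp\{|\hat{\mathcal O}_i|/(4\rho d)\}\le\exp\{\rho d\,(e^{1/(4\rho d)}-1)\}\le2.
$$

So Assumption 5.2 holds with $v_j=C_0\tau^2/d$ and $\theta=4C_0\rho\tau^2$. Apply Theorem 5.3 with $N=\lfloor c/(\theta\log^2(1/\theta))\rfloor$.

The lower bounds use the standard level-set argument for shortest prediction sets (see Sadinle et al., 2019).

**Lemma A.2.** *Suppose $Y_N=m+H+\varepsilon_N$, where $\varepsilon_N$ is independent of $(\hat C,m,H)$, and $(\hat C,m,H)$ has the same law as $(\hat C,m,-H)$. If $\hat C$ has coverage at least $1-\alpha$, then*

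$$\mathbb E|\hat C|-2q\ge c\,\mathbb E\min(H^2,1).$$

*Proof.* Let $f_h=\{f(\cdot-h)+f(\cdot+h)\}/2$ and $\Psi(h)=\int(f_h-\lambda)_+$. Then

$$
1-\alpha-\lambda\mathbb E|\hat C|\le\mathbb E\int_{\hat C-m}(f_H-\lambda)\le\mathbb E\Psi(H),
$$

while $\Psi(0)=1-\alpha-2\lambda q$. It suffices to show that $\Psi(0)-\Psi(h)\ge c\min(h^2,1)$.

Convexity gives $\Psi(h)\le\Psi(0)$. The inequality is strict for $h\ne0$, because $f(\cdot-h)-\lambda$ and $f(\cdot+h)-\lambda$ have opposite signs on a set of positive measure. The function $\Psi$ is continuous and tends to $\int(f-2\lambda)_+<\Psi(0)$ at infinity. Finally, $f_h=f+h^2f''/2+O(h^4)$ in $L^1$, so dominated convergence gives

$$\Psi(h)=\Psi(0)+h^2f'(q)+o(h^2),\qquad f'(q)<0.\qquad∎$$

We also use the Paley–Zygmund inequality in the following form. If $\mathbb EH^2\le1$ and $\mathbb EH^4\le C(\mathbb EH^2)^2$, then

$$
\mathbb E\min(H^2,1)\ge c\,\mathbb EH^2,\qquad \mathbb E|H|\ge c\,(\mathbb EH^2)^{1/2}.\tag{7}
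$$

Each $H$ below has the form $d^{-1/2}\sum_{j\notin\mathcal O^*}V_j$ with i.i.d. symmetric $V_j$. Hence

$$\tfrac12\mathbb EV_j^2\le\mathbb EH^2\le\mathbb EV_j^2,\qquad \mathbb EH^4\le3(\mathbb EH^2)^2+\mathbb EV_j^4/d.$$

In every case, $\rho d\ge1$ then gives the hypothesis of (7).

**Part 2.** Take $V_j=X_{Nj}\mathbb 1\{|X_{Nj}|>\tau\}$ and $m=m_N-H$. Reversing the signs of the falsely flagged test cells preserves the law, $\hat C$ and $m$, and negates $H$. We have $\mathbb EV_j^2\ge\rho\tau^2$ and $\mathbb EV_j^4\le C\rho\tau^4$. Lemma A.2 and (7) give the claim.

**Part 3, `C-JDI`.** We may assume $k_0\le n$, since otherwise the interval is infinite. Its coverage is at least $1-\alpha$ because the residuals $R_i^{[N]}$ are exchangeable. We prove two lower bounds.

First take $V_j=X_{Nj}\mathbb 1\{j\in\bigcup_{i\le n}\hat{\mathcal O}_i\}$ and $m=m_N-H$. Reversing the signs of these test cells changes neither the flags nor the interval. With $b=1-(1-\rho)^n\ge\rho$, we have $\mathbb EV_j^2=b$ and $\mathbb EV_j^4=3b$. Lemma A.2 and (7) give

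$$
\mathbb E|\hat C|-2q\ge c\min(n\rho,1).\tag{8}
$$

Next let $\hat q$ be the half-width. A centered Gaussian gives the most mass to the centered interval of a given length, so $\mathbb EF(\hat q)\ge1-\alpha$. The function $F$ is concave with $F''(q)<0$, and therefore

$$F(x)\le1-\alpha+2\lambda(x-q)-c\min\{(x-q)^2,1\}.$$

Thus $\mathbb E|\hat C|-2q\ge c\,\mathbb E\min\{(\hat q-q)^2,1\}$.

Given all cells outside $\mathcal O^*$, the signed calibration residuals are independent $N(-\Delta_i,\sigma^2)$ variables, and $\mathbb E\Delta_i^2\le1$. For $0<x\le1$, multiplying them all by $1+x$ changes their law by a Kullback–Leibler divergence of expectation at most $Cnx^2$. Take $x=c/\sqrt n$ with $c$ small. By Pinsker's inequality, the laws of $\hat q$ and $(1+x)\hat q$ are within $1/2$ in total variation.

The interval $J=[q(1-x/4),q(1+x/4)]$ is disjoint from $(1+x)J$. Hence

$$\mathbb P\{\hat q\in J\}\le\mathbb P\{\hat q\in(1+x)J\}+\tfrac12\le\tfrac32-\mathbb P\{\hat q\in J\},$$

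so $\mathbb P\{\hat q\in J\}\le3/4$. This gives $\mathbb E|\hat C|-2q\ge c/n$. Together with (8) it proves the claim, because $\max\{1/n,\min(n\rho,1)\}\ge\sqrt\rho$.

**Part 3, `JDI-minmax`.** Again assume $k_0\le n$. The length is at least $2\check q+|\check\mu_1-\check\mu_2|$. Given the cells outside $\mathcal O^*$, the $\check R_i$ are independent, and each stochastically dominates $|\varepsilon_i|$. Since $F^{-1}$ is convex, Jensen's inequality for the $k_0$-th uniform order statistic gives $\mathbb E\check q\ge F^{-1}(k_0/N)\ge q$.

The difference $H=\check\mu_1-\check\mu_2$ corresponds to

$$
V_j=X_{Nj}\,\mathbb 1\{|X_{Nj}|\le\tau\}\left(\mathbb 1\{j\in\hat{\mathcal O}_2\}-\mathbb 1\{j\in\hat{\mathcal O}_1\}\right).
$$

Here $\mathbb EV_j^2\ge c\rho$ and $\mathbb EV_j^4\le6\rho$. By (7), $\mathbb E|H|\ge c\sqrt\rho$, which completes the proof. ∎
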